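\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{bound}{Bound}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\pw}[1]{^{\langle #1\rangle}}
\newcommand{\Gaff}{\Gamma_{\mathrm{aff}}}
\newcommand{\Gcon}{\Gamma_{\mathrm{con}}}

\title{Sharp Limits on Transferring Hoffman Bounds\\ between $\ell_p$ Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Hoffman constant of a polyhedral system depends on the norms that measure distance and residual. Chaudhry, Monod, and Yano compare these constants by monotonicity, which costs a power of the dimension when the same $\ell_p$ norm is used on both sides. We determine how far this comparison can be improved. For a feasible system with matrix $B$ and $\ell_p$ Hoffman constant $H_p$, put $\kappa_p=\|B\|_1^{1/p}\|B\|_\infty^{1-1/p}H_p$. For $1<p<\infty$ and every $q$, we find the best dimension-free bound on $\kappa_q$ that follows from a bound on $\kappa_p$, with no assumption on rank or degeneracy. For example, $\kappa_2\le\bar\kappa$ bounds $\kappa_4$ exactly when $\bar\kappa<3$, and bounds $\kappa_\infty$ exactly when $\bar\kappa<\sqrt2$. For $1<p,q<\infty$ we obtain $|1/\kappa_p-1/\kappa_q|\le e^{-1}|\log\frac{p-1}{q-1}|$, where $e^{-1}$ is optimal. We then prove a converse. For matrices with absolute row and column sums at most one, this inequality, H\"older's inequality, and $H_p\ge1$ are the only restrictions on the function $p\mapsto H_p$, up to a universal factor and a polynomial increase in size. Every such function arises from a LASSO problem on a nonsparse active set, with a unique solution, arbitrarily small coherence, and affine Hoffman constant at most one. On such sets, neither robust nullspace constants nor bounds at $p=1,2,\infty$ give dimension-free control of the linear regularity constant for all $p$.
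\end{abstract}

\section{Introduction}

The distance from a point to a nonempty polyhedron is at most a constant multiple of the amount by which the point violates the constraints~\citep{hoffman}. Such a constant exists for any choice of norms, but its size can change greatly with that choice. The choice is usually dictated by the application. Euclidean constants enter the rates of proximal and projection methods, whereas $\ell_\infty$ constants describe the stability of individual coefficients.

\citet{cmy} make this dependence explicit for the Karush--Kuhn--Tucker (KKT) system of the LASSO. They give separate bounds in the $\ell_1$, $\ell_2$, and $\ell_\infty$ norms, and show that the last can be free of the dimension while the first two are not. Their analysis has two limits. First, their general tool for changing norms is monotonicity in the domain norm and in the residual norm separately. When both norms change together, it loses a power of the dimension. Second, their explicit LASSO bounds require an invertible KKT matrix. On nonsparse active sets the sign constraints interact with the affine equations, and they leave open the problem of bounding this interaction.

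In this paper, we determine what a Hoffman bound in one $\ell_p$ norm implies in another, for arbitrary polyhedral systems whose scale is measured by absolute row and column sums. There are three results.
\begin{enumerate}
\item[(i)] \emph{An optimal transfer inequality.} For $1<p<\infty$, a bound in $\ell_p$ gives a dimension-free bound in $\ell_q$ for a range of $q$. Theorem~\ref{thm:transfer} gives the exact range and the best bound. It allows inequalities, redundant constraints, and rank-deficient equations.
\item[(ii)] \emph{A converse.} Theorem~\ref{thm:profiles} describes all functions $p\mapsto H_p$, up to a universal factor and a polynomial increase in size. Within $(1,\infty)$, the exponents at which a family with bounded row and column sums has bounded Hoffman constants can form any open set, and no other set.
\item[(iii)] \emph{Realization by the LASSO.} Theorem~\ref{thm:lasso} produces each of these functions, up to a universal factor, as the linear regularity constant of a LASSO system on a nonsparse active set. The design is incoherent and its affine part is well conditioned in every $\ell_p$ norm.
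\end{enumerate}

For a reader who wants to reuse a Euclidean bound, the conclusion is as follows. Norm equivalence preserves the bound up to a constant factor while $|1/q-1/2|$ is of order $1/\log d$, where $d$ is the size of the system. Our inequality preserves it while $|1/q-1/2|$ is a small multiple of $1/\kappa_2$, whatever the size. This is a gain when $\kappa_2$ is small compared with $\log d$. Beyond a constant multiple of the larger window, further structure is needed.

Section~\ref{sec:background} fixes notation and reviews earlier work. Section~\ref{sec:transfer} proves the transfer inequality and its optimality. Section~\ref{sec:profiles} proves the converse, with one construction deferred to Appendix~\ref{app:onesided}. Section~\ref{sec:lasso} treats the LASSO, and Section~\ref{sec:discussion} discusses limitations and open questions.

\section{Background and Related Work}
\label{sec:background}

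\subsection{Hoffman Constants in \texorpdfstring{$\ell_p$}{l-p} Norms}

We write $p'$ for the conjugate exponent of $p$, and often use the parameter $\theta=1/p\in[0,1]$. The induced $\ell_p$ norm of a matrix is $\|B\|_p$. Thus $\|B\|_1$ and $\|B\|_\infty$ are the largest absolute column and row sums, and we put $\|B\|_*=\max(\|B\|_1,\|B\|_\infty)$. By the Riesz--Thorin theorem, $\log\|B\|_{1/\theta}$ is convex in $\theta$. The \emph{size} of $B\in\R^{m\times d}$ is $\max(m,d)$. For $\alpha>0$, the vector $v\pw{\alpha}$ has entries $\sign(v_i)|v_i|^\alpha$.

\begin{definition}[The $\ell_p$ Hoffman constant; \citet{hoffman}]
A \emph{polyhedral system} consists of a matrix $B\in\R^{m\times d}$ and a product $\Omega\subseteq\R^m$ of closed intervals such that $\mathcal X=\{x:Bx\in\Omega\}$ is neither empty nor all of $\R^d$. Its Hoffman constant $H_p$ is the smallest number with
\begin{equation}
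\dist_p(x,\mathcal X)\le H_p\dist_p(Bx,\Omega)\qquad\text{for all }x\in\R^d.
\end{equation}
\end{definition}

Points and half-lines are allowed as intervals, so this covers all systems of linear equations and inequalities. The constant $H_p$ is the constant $H^{p,p}$ of \citet{cmy}. Their Propositions~4 and~5, together with H\"older's inequality, give
\begin{equation}
\label{eq:holder}
|\log H_p-\log H_q|\le\left|\frac1p-\frac1q\right|\log\max(m,d).
\end{equation}
Indeed, for $p<q$ we have $H_q\le m^{1/p-1/q}H_p$ and $H_p\le d^{1/p-1/q}H_q$. In particular, $H_p$ is continuous in $1/p\in[0,1]$.

To remove the dependence on scale, fix numbers $c_1\ge\|B\|_1$ and $c_\infty\ge\|B\|_\infty$, taken to be these norms unless stated otherwise, and set
\begin{equation}
\kappa_p:=c_1^{1/p}c_\infty^{1/p'}H_p .
\end{equation}
Since $\dist_p(Bx,\Omega)\le\|B\|_p\dist_p(x,\mathcal X)$, we always have $\kappa_p\ge1$.

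\subsection{The LASSO KKT System}
\label{subsec:kkt}

The LASSO minimizes $\frac1{2n}\|A\beta-y\|_2^2+\lambda_n\|\beta\|_1$, where $A\in\R^{n\times d}$ and $\lambda_n>0$. Let $G=\frac1nA^\top A$. Following \citet{cmy}, fix an active set $\mathcal A$ and signs $g_{\mathcal A}$, and use the unknowns $(\beta_{\mathcal A},g_{\mathcal A^c})$. The affine set $\Gaff$ is defined by
\begin{equation}
M_{\mathcal A}\begin{pmatrix}\beta_{\mathcal A}\\ g_{\mathcal A^c}\end{pmatrix}
=\begin{pmatrix}\frac1nA_{\mathcal A}^\top y-\lambda_ng_{\mathcal A}\\[2pt] \frac1nA_{\mathcal A^c}^\top y\end{pmatrix},
\qquad
M_{\mathcal A}=\begin{pmatrix}G_{\mathcal A\mathcal A}&0\\ G_{\mathcal A^c\mathcal A}&\lambda_nI\end{pmatrix}.
\end{equation}
The set $\Gcon$ is defined by $g_j\beta_j\ge0$ on $\mathcal A$ and $|g_j|\le1$ on $\mathcal A^c$. When $\Gamma=\Gaff\cap\Gcon$ is nonempty, it is the solution set of a polyhedral system with matrix $B=\binom{M_{\mathcal A}}{I}$. The \emph{linear regularity constant} $\tau_p$ is the smallest number with
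\begin{equation}
\dist_p(z,\Gamma)\le\tau_p\max\bigl(\dist_p(z,\Gaff),\dist_p(z,\Gcon)\bigr)\qquad\text{for all }z.
\end{equation}
It follows from the definitions that $H_p(\Gamma)\le\tau_p\max(H_p(\Gaff),1)$; see Propositions~1 and~2 of \citet{cmy}.

If $M_{\mathcal A}$ is invertible, then $\tau_p=1$ and $H_p(\Gaff)=\|M_{\mathcal A}^{-1}\|_p$. Bounds on this norm at $p=1$ and $p=\infty$ then interpolate to every $p$. If $|\mathcal A|>n$, the active set is called \emph{nonsparse}, and $M_{\mathcal A}$ is singular. \citet[Section~8]{cmy} ask for bounds on $\tau_p$ in this case and suggest the stable and robust nullspace properties as a route.

\subsection{Earlier Results on Changing the Exponent}

Dual descriptions of Hoffman constants in general norms are classical~\citep{guler,burke,pena}. They treat one pair of norms at a time. Lemma~\ref{lem:dual} is a description of this kind, which we prove in the form we need.

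The closest predecessor of our transfer inequality is the theorem of \citet{shneiberg}; see also \citet{kalton}. An operator that is bounded on a complex interpolation scale, and bounded below at an interior parameter, remains bounded below at nearby parameters. Together with duality, this covers systems of equations whose matrix is injective or surjective. The argument uses the Schwarz lemma on a strip. Starting from $p=2$, it reaches $q$ when $1/\kappa_2>\tan(\frac\pi2|\frac1q-\frac12|)$. For $q=4$ this reads $\kappa_2<1+\sqrt2$, whereas the optimal threshold turns out to be $3$.

At the endpoint, \citet{nikolski} gives the bound $1/(2\gamma^2-1)$ for the inverse of an element of the Wiener algebra that has norm at most one and modulus at least $\gamma>1/\sqrt2$. The same estimate for invertible matrices follows from diagonal dominance of $BB^\top$. We obtain it for all polyhedral systems.

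The use of signed powers to pass between exponents is familiar from the extrapolation of graph Poincar\'e inequalities by \citet{matousek}. There the kernel consists of the constant vectors and is handled by centering. Our additional step is a choice of multiplier that does this job for an arbitrary kernel and arbitrary sign constraints.

Under suitable off-diagonal decay, being bounded below on $\ell_p$ does not depend on $p$~\citep{aldroubi,shin}. Bounded row and column sums are not enough, as \citet{tessera} showed using random walks on free groups. Our layered matrices exploit the same mechanism of exponential growth. We are not aware of earlier work that gives the optimal transfer bound or describes the possible functions $p\mapsto H_p$.

\section{The Optimal Transfer Inequality}
\label{sec:transfer}

The answer is expressed through the functions
\begin{equation}
f_{a,b}(\theta):=a^\theta b^{1-\theta}-(1-a)^\theta(1-b)^{1-\theta},\qquad a,b\in[0,1],\quad 0<\theta<1.
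\end{equation}
They are continuous and nondecreasing in $a$ and $b$. For $a,b\in(0,1)$ we also use the formula at $\theta=0$ and $\theta=1$. For $1<p,q<\infty$ and $0<\gamma<1$, define
\begin{equation}
\label{eq:psi}
\begin{gathered}
\Psi_{p,q}(\gamma):=\min\{f_{a,b}(1/q):a,b\in[0,1],\ f_{a,b}(1/p)\ge\gamma\},\\
\Psi_{p,\infty}(\gamma):=2\gamma^{p'}-1,\qquad \Psi_{p,1}(\gamma):=2\gamma^{p}-1.
\end{gathered}
\end{equation}
We first reduce an arbitrary system to one of the functions $f_{a,b}$. We then construct a sequence of systems for each such function with rational $a,b\in(0,1)$.

\subsection{Minimal Multipliers}

For $\bar x\in\mathcal X$, let $\mathcal N(\bar x)$ be the normal cone of $\Omega$ at $B\bar x$. It is a product of copies of $\{0\}$, $\R_+$, $\R_-$, and $\R$. Its polar $\mathcal N(\bar x)^\circ$ consists of the vectors $u$ such that $B\bar x+tu\in\Omega$ for small $t>0$. By Farkas' lemma, the normal cone of $\mathcal X$ at $\bar x$ is $B^\top\mathcal N(\bar x)$.

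For $1<r<\infty$, call $v\in\mathcal N(\bar x)$ \emph{$r$-minimal} at $\bar x$ if it has the least $\ell_r$ norm among all $\tilde v\in\mathcal N(\bar x)$ with $B^\top\tilde v=B^\top v$. This property is preserved by positive scaling. The minimization problem is convex with linear constraints, so its KKT conditions are necessary and sufficient. They say that, for some $z\in\R^d$,
\begin{equation}
\label{eq:minimal}
u:=Bz-v\pw{r-1}\in\mathcal N(\bar x)^\circ,\qquad u_i=0\ \text{ whenever }v_i\ne0 .
\end{equation}

\begin{lemma}[Dual description of the Hoffman constant]
\label{lem:dual}
For $1<p<\infty$,
\begin{equation}
\frac1{H_p}=\inf\left\{\frac{\|B^\top v\|_{p'}}{\|v\|_{p'}}: v\ne0\text{ is $p'$-minimal at some }\bar x\in\mathcal X\right\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $v$ be $p'$-minimal at $\bar x$ with $\|v\|_{p'}=1$, and take $z,u$ from \eqref{eq:minimal}. For small $t>0$, the point $x=\bar x+tz$ satisfies
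\[
\dist_p(Bx,\Omega)\le\|Bx-(B\bar x+tu)\|_p=t\|v\pw{p'-1}\|_p=t .
\]
For every $x'\in\mathcal X$ we have $\langle B^\top v,x-x'\rangle\ge t\langle v,Bz\rangle=t$. Hence $\|B^\top v\|_{p'}\dist_p(x,\mathcal X)\ge t$, and so $\|B^\top v\|_{p'}\ge1/H_p$.

Conversely, let $x\notin\mathcal X$, and let $\bar x$ be its $\ell_p$ projection onto $\mathcal X$. The vector $(x-\bar x)\pw{p-1}$ is normal to $\mathcal X$ at $\bar x$. It therefore equals $B^\top v$ for some $v\neq0$ that is $p'$-minimal at $\bar x$. For every $\omega\in\Omega$,
\[
\|B^\top v\|_{p'}\|x-\bar x\|_p=\langle v,Bx-B\bar x\rangle\le\langle v,Bx-\omega\rangle\le\|v\|_{p'}\|Bx-\omega\|_p .
\]
Thus the infimum is at most $\dist_p(Bx,\Omega)/\dist_p(x,\mathcal X)$ for every $x\notin\mathcal X$.
\end{proof}

In a degenerate system, the Hoffman bound gives no information about multipliers that are not minimal. Moreover, the power map from the $\ell_{q'}$ sphere to the $\ell_{p'}$ sphere need not send $q'$-minimal multipliers to $p'$-minimal ones. The remedy is to minimize a third norm.

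\begin{lemma}[Powers of minimal multipliers]
\label{lem:power}
Let $1<p,q<\infty$ and $r=1+q'/p$. If $v$ is $r$-minimal at $\bar x$, then $v\pw{q'/p'}$ is $p'$-minimal at $\bar x$.
\end{lemma}
\begin{proof}
The vector $w=v\pw{q'/p'}$ has the same signs and support as $v$, so it lies in $\mathcal N(\bar x)$. Since $(p'-1)/p'=1/p$, we have $w\pw{p'-1}=v\pw{r-1}$. The vector $z$ that certifies \eqref{eq:minimal} for $(v,r)$ therefore certifies it for $(w,p')$.
\end{proof}

\subsection{Reduction to Two Terms}

\begin{proposition}[A scalar witness for two exponents]
\label{prop:witness}
For every polyhedral system, all $1<p,q<\infty$, and every $\epsilon>0$, there is a finite sum
\begin{equation}
\label{eq:sum}
f(\theta)=\sum_k\pm\,a_k^\theta b_k^{1-\theta},\qquad a_k,b_k>0,\quad\sum_ka_k\le1,\quad\sum_kb_k\le1,
\end{equation}
such that $f(1/p)\ge1/\kappa_p$ and $f(1/q)\le(1+\epsilon)/\kappa_q$.
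\end{proposition}
\begin{proof}
By Lemma~\ref{lem:dual}, there is a nonzero $v^0$, $q'$-minimal at some $\bar x$, with $\|B^\top v^0\|_{q'}\le(1+\epsilon)\|v^0\|_{q'}/H_q$. Let $v$ be $r$-minimal at $\bar x$ with $B^\top v=B^\top v^0$, where $r=1+q'/p$. The minimality of $v^0$ gives $\|v\|_{q'}\ge\|v^0\|_{q'}$. After rescaling,
\[
\|v\|_{q'}=1,\qquad\|B^\top v\|_{q'}\le(1+\epsilon)/H_q .
\]
By Lemma~\ref{lem:power}, $w=v\pw{q'/p'}$ is $p'$-minimal, and $\|w\|_{p'}=1$. Lemma~\ref{lem:dual} then gives a vector $x$ with $\|x\|_p=1$ and $\langle w,Bx\rangle\ge1/H_p$. For $0<\theta<1$ put
\[
f(\theta)=c_1^{-\theta}c_\infty^{-(1-\theta)}\bigl\langle v\pw{q'(1-\theta)},Bx\pw{p\theta}\bigr\rangle .
\]
At $\theta=1/p$ the inner product is $\langle w,Bx\rangle$. At $\theta=1/q$ it is $\langle B^\top v,x\pw{p/q}\rangle\le\|B^\top v\|_{q'}$. This proves the two inequalities. Finally, $f$ has the form \eqref{eq:sum} with
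\[
a_{ij}=|B_{ij}|\,|x_j|^p/c_1,\qquad b_{ij}=|B_{ij}|\,|v_i|^{q'}/c_\infty ,
\]
after vanishing terms are discarded.
\end{proof}

\begin{lemma}[Two terms suffice]
\label{lem:two}
If $f$ has the form \eqref{eq:sum} and $0<\theta_0<\theta_1<1$, then some $f_{a,b}$ agrees with $f$ at $\theta_0$ and $\theta_1$.
\end{lemma}
\begin{proof}
Write $f=f_+-f_-$ by grouping terms according to sign. The functions $f_\pm$ are log-convex, and $f_++f_-\le1$ at $0$ and at $1$. We may assume that both are positive. Otherwise, replace them by $(1-\eta)f_\pm+\eta/2$, let $\eta\downarrow0$, and use the compactness of $[0,1]^2$.

For $s_0,s_1\ge0$, let $u_\pm$ be the log-affine functions with $u_\pm(\theta_j)=f_\pm(\theta_j)+s_j$ for $j=0,1$. Consider the pairs $(s_0,s_1)$ for which
\[
u_+(0)+u_-(0)\le1,\qquad u_+(1)+u_-(1)\le1 .
\]
This set contains $(0,0)$ by log-convexity. It is closed, and it is bounded because the constraints force $u_\pm\le1$ on $[0,1]$. Choose a pair that maximizes $s_0+s_1$.

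Increasing $s_0$ decreases $u_\pm(1)$, so the first constraint must be tight at this pair. Increasing $s_1$ decreases $u_\pm(0)$, so the second is tight as well. Hence $u_+-u_-=f_{a,b}$ with $a=u_+(1)$ and $b=u_+(0)$.
\end{proof}

\subsection{Layered Matrices}
\label{subsec:layers}

Let $R>0$ be rational and let $K\ge2$ be an integer. Take disjoint nonempty index sets $\mathcal L_0,\dots,\mathcal L_{K-1}$ with $|\mathcal L_{k+1}|=R|\mathcal L_k|$. If $R$ is an integer, take $|\mathcal L_0|=1$. Define a square matrix $U$ by
\[
U_{ij}=1/|\mathcal L_{k+1}|\quad\text{if }i\in\mathcal L_k\text{ and }j\in\mathcal L_{k+1}\text{ for some }k,
\]
and $U_{ij}=0$ otherwise. Thus $U$ replaces each coordinate by the average over the next layer.

\begin{lemma}[Norms of layered matrices]
\label{lem:layers}
For $c\ge0$ we have $\|I-cU\|_\infty=1+c$ and $\|I-cU\|_1=1+c/R$. For $\theta\in[0,1]$ and $\sigma=cR^{-\theta}$,
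\begin{equation}
\sum_{j=0}^{K-1}\Bigl(1-\frac jK\Bigr)\sigma^j\le\|(I-cU)^{-1}\|_{1/\theta}\le\sum_{j=0}^{K-1}\sigma^j .
\end{equation}
\end{lemma}
\begin{proof}
The matrix $U$ has zero diagonal, $\|U\|_\infty=1$, $\|U\|_1=1/R$, and $U^K=0$. This gives the first claims. It also gives $\|U\|_{1/\theta}\le R^{-\theta}$, and hence the upper bound.

For the lower bound, let $x$ and $v$ take the values $(K|\mathcal L_k|)^{-\theta}$ and $(K|\mathcal L_k|)^{-(1-\theta)}$ on $\mathcal L_k$. They are unit vectors in $\ell_{1/\theta}$ and its dual, and $\langle v,U^jx\rangle=(1-j/K)R^{-j\theta}$.
\end{proof}

Given rational $a,b\in(0,1)$, choose $c=(1-b)/b$ and $R=ca/(1-a)$, and consider the equations $(I-cU)x=0$. Here $c_1=1/a$, $c_\infty=1/b$, and $a^\theta b^{1-\theta}(1-\sigma)=f_{a,b}(\theta)$. Lemma~\ref{lem:layers} shows that, for every $\theta\in[0,1]$,
\begin{equation}
\label{eq:attain}
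\frac1{\kappa_{1/\theta}}\ge f_{a,b}(\theta)\ \text{ for all }K,\qquad
\lim_{K\to\infty}\frac1{\kappa_{1/\theta}}=\max(f_{a,b}(\theta),0).
\end{equation}

\subsection{The Main Inequality and Its Explicit Forms}

\begin{theorem}[Optimal transfer between two exponents]
\label{thm:transfer}
Let $1<p<\infty$, $1\le q\le\infty$, $q\ne p$, and $0<\gamma<1$. Over all polyhedral systems of all sizes with $\kappa_p\le1/\gamma$,
\begin{equation}
\sup\kappa_q=\begin{cases}1/\Psi_{p,q}(\gamma)&\text{if }\Psi_{p,q}(\gamma)>0,\\ \infty&\text{otherwise.}\end{cases}
\end{equation}
The upper bound holds for any choice of $c_1\ge\|B\|_1$ and $c_\infty\ge\|B\|_\infty$. The supremum is already approached by invertible triangular systems of equations with $c_1=\|B\|_1$ and $c_\infty=\|B\|_\infty$.
\end{theorem}
\begin{proof}
For $1<q<\infty$, Proposition~\ref{prop:witness} and Lemma~\ref{lem:two} give a pair $(a,b)$ that is feasible in \eqref{eq:psi} and has $f_{a,b}(1/q)\le(1+\epsilon)/\kappa_q$. Letting $\epsilon\downarrow0$ yields $1/\kappa_q\ge\Psi_{p,q}(\gamma)$.

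Every feasible pair satisfies $a^{1/p}b^{1/p'}\ge\gamma$, so $a\ge\gamma^p$ and $b\ge\gamma^{p'}$. By monotonicity, $1/\kappa_q\ge f_{\gamma^p,\gamma^{p'}}(1/q)$ for $1<q<\infty$. Letting $q\to\infty$ or $q\to1$, and using \eqref{eq:holder}, gives $1/\kappa_q\ge\Psi_{p,q}(\gamma)$ at both endpoints.

For optimality, fix $\epsilon>0$. We claim that there are $a,b\in(0,1)$ with
\[
f_{a,b}(1/p)>\gamma,\qquad f_{a,b}(1/q)<\Psi_{p,q}(\gamma)+\epsilon .
\]
For $1<q<\infty$, move a minimizer in \eqref{eq:psi} slightly toward $(1,1)$ so that the first inequality is strict, and then perturb it into the open square. For $q=\infty$, take $b$ slightly above $\gamma^{p'}$ and then $a$ close to $1$; here $f_{a,b}(0)=2b-1$. The case $q=1$ is symmetric. Both conditions are open, so $a$ and $b$ can be taken rational. Now apply \eqref{eq:attain}.
\end{proof}

The restriction $1<p<\infty$ is necessary. Taking $b$ near $1$ and then $a$ near $0$ in \eqref{eq:attain} shows that, for every $\bar\kappa>1$, the hypothesis $\kappa_\infty\le\bar\kappa$ bounds no $\kappa_q$ with $q<\infty$. The case $p=1$ is symmetric.

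\begin{corollary}[Exact thresholds for a Euclidean bound]
Let $\bar\kappa>1$, and consider all polyhedral systems with $\kappa_2\le\bar\kappa$.
\begin{enumerate}
\item[(a)] The constants $\kappa_\infty$ are bounded if and only if $\bar\kappa<\sqrt2$. Their supremum is then $\bar\kappa^2/(2-\bar\kappa^2)$. The same holds for $\kappa_1$.
\item[(b)] The constants $\kappa_4$ are bounded if and only if $\bar\kappa<3$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) is Theorem~\ref{thm:transfer} with $\gamma=1/\bar\kappa$. For (b), $\Psi_{2,4}(\gamma)\le0$ means that some pair has $f_{a,b}(1/2)\ge\gamma$ and $f_{a,b}(1/4)\le0$. Moving toward $(1,1)$, we may assume $f_{a,b}(1/4)=0$. Since $a,b>0$, this says that $(1-b)/b=z$ and $(1-a)/a=z^{-3}$ for some $z>0$. Then $f_{a,b}(1/2)=\sqrt{ab}\,(1-1/z)$. With $w=z+1/z$,
\[
f_{a,b}(1/2)^2=\frac{z(z-1)^2}{(1+z)(1+z^3)}=\frac{w-2}{(w+2)(w-1)}=\frac19-\frac{(w-4)^2}{9(w+2)(w-1)} .
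\]
The largest value of $f_{a,b}(1/2)$ is therefore $1/3$, attained at $z=2+\sqrt3$. Hence $\Psi_{2,4}(\gamma)\le0$ exactly when $\gamma\le1/3$.
\end{proof}

The following form is slightly weaker than Theorem~\ref{thm:transfer} but easier to use.

\begin{bound}[Dimension-free Lipschitz bound]
\label{bound:lip}
For every polyhedral system and all $1<p,q<\infty$,
\begin{equation}
\label{eq:lip}
\left|\frac1{\kappa_p}-\frac1{\kappa_q}\right|\le\frac1e\left|\log\frac{p-1}{q-1}\right| .
\end{equation}
No constant smaller than $1/e$ works for all $p$ and $q$.
\end{bound}
\begin{proof}
The quantity $a^\theta b^{1-\theta}|\log(a/b)|$ is at most $b/(e\theta)$ if $a\le b$, and at most $a/(e(1-\theta))$ if $a\ge b$. Every sum \eqref{eq:sum} therefore satisfies
\[
|f'(\theta)|\le\frac1{e\theta}+\frac1{e(1-\theta)}=\frac1{e\,\theta(1-\theta)} .
\]
Integrate between $1/p$ and $1/q$, apply Proposition~\ref{prop:witness}, and let $\epsilon\downarrow0$. Exchanging $p$ and $q$ gives \eqref{eq:lip}.

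Suppose that \eqref{eq:lip} holds with a constant $c$. Taking $a=e^{-p}$ and $b=1$ shows that $\Psi_{p,q}(1/e)\le e^{-p/q}$. Theorem~\ref{thm:transfer} then gives $e^{-1}-e^{-p/q}\le c\log\frac{p-1}{q-1}$ for $q<p$. Put $p=tq$, let $q\to\infty$, and then let $t\downarrow1$. This gives $c\ge1/e$.
\end{proof}

\section{The Possible Hoffman Profiles}
\label{sec:profiles}

Theorem~\ref{thm:transfer} compares two exponents. Bounds at several exponents might together imply more, as they do for invertible matrices by interpolation. We now show that for general systems they do not, up to constants. For $\theta,\xi\in(0,1)$, let
\[
\rho(\theta,\xi):=\left|\int_\xi^\theta\frac{du}{u(1-u)}\right|,\qquad\text{so that}\quad\rho(1/p,1/q)=\left|\log\frac{p-1}{q-1}\right| .
\]

\begin{definition}[Admissible profile]
Let $L\ge2$ be an integer. A function $h:[0,1]\to(0,1]$ is \emph{$L$-admissible} if
\[
|h(\theta)-h(\xi)|\le\rho(\theta,\xi)\ \text{ on }(0,1),\qquad
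|\log h(\theta)-\log h(\xi)|\le L|\theta-\xi|\ \text{ on }[0,1].
\]
\end{definition}

For a matrix $T$, write $\mu_T(\theta)=\min_{x\ne0}\|Tx\|_{1/\theta}/\|x\|_{1/\theta}$. If $T$ is injective, then the system $Tx=0$ has $H_p=1/\mu_T(1/p)$.

\begin{theorem}[Characterization of Hoffman profiles]
\label{thm:profiles}
Let $L\ge2$ be an integer.
\begin{enumerate}
\item[(a)] For every polyhedral system with $\|B\|_*\le1$ and size at most $e^L$, the function $\theta\mapsto1/H_{1/\theta}$ is $L$-admissible.
\item[(b)] For every $L$-admissible $h$, there is an injective matrix $T$ with $\|T\|_*\le1/2$ and size at most $e^{19L}$ such that
\begin{equation}
\frac{h(\theta)}{960}\le\mu_T(\theta)\le e^{20}h(\theta)\qquad\text{for all }\theta\in[0,1].
\end{equation}
\end{enumerate}
\end{theorem}

We have not tried to optimize the constants. The building block matches $h$ at one point and stays above a multiple of $h$ to the right of that point.

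\begin{lemma}[A one-sided block]
\label{lem:onesided}
Let $h$ be $L$-admissible and $\theta_0\in[1/L,1-1/L]$. There is a matrix $T=\one_J\otimes Q$, consisting of $J$ stacked copies of an invertible matrix $Q$, with size at most $e^{9L}$ and $\|T\|_*\le4$, such that
\[
\mu_T(\theta_0)=h(\theta_0),\qquad\mu_T\ge h/24\ \text{ on }[\theta_0,1].
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:onesided}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profiles}]
Part (a) follows from $\kappa_p\ge1$, \eqref{eq:holder}, and Bound~\ref{bound:lip}, with $c_1=c_\infty=1$.

For (b), fix $\theta_0\in[1/L,1-1/L]$, and let $T^+$ be the block from Lemma~\ref{lem:onesided}. We first construct its mirror image. Apply the lemma to $h(1-\cdot)$ at $1-\theta_0$ to obtain $\widetilde T=\one_J\otimes Q$, and put
\[
\Pi=\frac1J\one_J\one_J^\top\otimes I,\qquad T^-=\begin{pmatrix}\widetilde T^\top\\ I-\Pi\end{pmatrix}.
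\]
We have $\widetilde T^\top=\widetilde T^\top\Pi$. On the range of $\Pi$, the least value of $\|\widetilde T^\top x\|_{1/\theta}/\|x\|_{1/\theta}$ is
\[
J^{1-\theta}\big/\|Q^{-1}\|_{1/(1-\theta)}=\mu_{\widetilde T}(1-\theta).
\]
One of $\Pi x$ and $(I-\Pi)x$ has at least half the norm of $x$. It follows that
\[
\tfrac12\min\bigl(1,\mu_{\widetilde T}(1-\theta)\bigr)\le\mu_{T^-}(\theta)\le\mu_{\widetilde T}(1-\theta).
\]
Thus $\mu_{T^-}(\theta_0)\le h(\theta_0)$, and $\mu_{T^-}\ge h/48$ on $[0,\theta_0]$. Also $\|T^-\|_*\le6$.

Next, join the two blocks by setting
\[
S=\begin{pmatrix}T^+\otimes I\\ I\otimes T^-\end{pmatrix}.
\]
Applying each block along its own tensor factor gives $\mu_S\ge\max(\mu_{T^+},\mu_{T^-})$. Testing on a tensor product of minimizers gives $\mu_S\le\mu_{T^+}+\mu_{T^-}$. Hence $\mu_S\ge h/48$ on $[0,1]$, and $\mu_S(\theta_0)\le2h(\theta_0)$. Moreover, $\|S\|_*\le10$ and $S$ has size at most $3e^{18L}$.

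Finally, let $S_j$ be this matrix for $\theta_0=j/L$, where $1\le j\le L-1$. Let $T$ be the block-diagonal matrix with blocks $S_j/20$. Then $\|T\|_*\le1/2$, the size of $T$ is at most $3Le^{18L}\le e^{19L}$, and
\[
\mu_T=\tfrac1{20}\min_j\mu_{S_j}\ge h/960 .
\]
Every $\theta$ is within $1/L$ of some $j/L$. By \eqref{eq:holder} and admissibility,
\[
\mu_T(\theta)\le e^{19}\mu_T(j/L)\le e^{19}h(j/L)\le e^{20}h(\theta).\qedhere
\]
\end{proof}

\begin{corollary}[Exponents with dimension-free bounds]
\label{cor:sets}
Let $\mathcal E\subseteq[1,\infty]$. There is a family of polyhedral systems with $\sup\|B\|_*<\infty$ and $\{p:\sup H_p<\infty\}=\mathcal E$ if and only if $\mathcal E\cap(1,\infty)$ is open.
\end{corollary}
\begin{proof}
By Bound~\ref{bound:lip} with $c_1=c_\infty=\sup\|B\|_*$, the infimum of $1/H_p$ over the family is continuous on $(1,\infty)$. This proves necessity.

For sufficiency, let $Z=\{\zeta\in[0,1]:1/\zeta\notin\mathcal E\}$. Apply Theorem~\ref{thm:profiles}(b) to $h\equiv1$ and to the functions
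\[
h_{\zeta,j}=\min(1,\,1/j+\varphi_\zeta),\qquad\zeta\in Z,\quad j=1,2,\dots
\]
Here $\varphi_0(\theta)=\theta$ and $\varphi_1(\theta)=1-\theta$. For $0<\zeta<1$ we take $\varphi_\zeta=\rho(\cdot,\zeta)$, with the value $\infty$ at $0$ and $1$. Each $h_{\zeta,j}$ is admissible for some $L$, and $h_{\zeta,j}(\zeta)=1/j$. If $\theta\notin Z$, then $\inf_{\zeta\in Z}\varphi_\zeta(\theta)>0$, because $Z\cap(0,1)$ is closed in $(0,1)$. The Hoffman constants of the family are therefore bounded exactly on $\mathcal E$.
\end{proof}

\section{The Geometry of Nonsparse Active Sets}
\label{sec:lasso}

\subsection{A Transfer Bound for Every Active Set}

The matrix of the KKT system in Section~\ref{subsec:kkt} satisfies $\|B\|_*\le\Lambda:=1+\lambda_n+\|G\|_\infty$. Bound~\ref{bound:lip} with $c_1=c_\infty=\Lambda$ gives the following, without general position or sparsity.

\begin{bound}[Transfer for the LASSO]
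\label{bound:lasso}
For every design, response, active set, and sign pattern with $\Gamma\ne\emptyset$, and all $1<p,q<\infty$,
\begin{equation}
\left|\frac1{H_p(\Gamma)}-\frac1{H_q(\Gamma)}\right|\le\frac\Lambda e\left|\log\frac{p-1}{q-1}\right| .
\end{equation}
\end{bound}

\subsection{Every Profile Is a Linear Regularity Profile}

Gram matrices are far from arbitrary, so one might expect the LASSO to satisfy more than Bound~\ref{bound:lasso} and \eqref{eq:holder}. The next theorem shows that the sign constraints can reproduce every admissible profile.

\begin{theorem}[Realization by the LASSO]
\label{thm:lasso}
There is a universal constant $C$ with the following property. Let $h$ be $L$-admissible, let $N\ge1$ be an integer, and let $\lambda_n>0$. There are $A\in\R^{n\times d}$ and $y\in\R^n$, with $n<d\le4Ne^{19L}$, such that:
\begin{enumerate}
\item[(a)] $G$ has unit diagonal, $\|G\|_\infty\le6$, and $|G_{ij}|\le1/N$ for $i\ne j$;
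\item[(b)] the LASSO has a unique solution $\hat\beta$, and $\Gamma=\{\hat\beta\}$ for $\mathcal A=\{1,\dots,d\}$ with all signs positive;
\item[(c)] for this system and every $1\le p\le\infty$,
\begin{equation}
H_p(\Gaff)\le1,\qquad\frac1{C\,h(1/p)}\le H_p(\Gamma)\le\tau_p\le\frac C{h(1/p)} .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The design.} Let $T\in\R^{m\times k}$ be given by Theorem~\ref{thm:profiles}(b). Put $d=2N(k+m)$ and
\[
V=\one_N\otimes\begin{pmatrix}I\\-I\\T\\-T\end{pmatrix}\in\R^{d\times k},\qquad
P=V(V^\top V)^{-1}V^\top=\frac1{2N}V(I+T^\top T)^{-1}V^\top .
\]
The rows of $V$ have Euclidean norm at most one, so $|P_{ij}|\le1/(2N)$. We also have $\|V\|_\infty=1$ and $\|V^\top\|_\infty\le3N$, and a Neumann series gives $\|(I+T^\top T)^{-1}\|_\infty\le4/3$. Hence $\|P\|_\infty\le2$.

Let $D$ be diagonal with $D_{ii}=(1-P_{ii})^{-1/2}\in[1,\sqrt2]$, and set $G=D(I-P)D$. This matrix is positive semidefinite of rank $n:=d-k$, so $G=\frac1nA^\top A$ for some $A\in\R^{n\times d}$. It has unit diagonal, $\|G\|_\infty\le6$, and off-diagonal entries of modulus at most $1/(2N-1)$. This proves (a).

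\emph{The response.} The kernel of $G$ is $D^{-1}\range V$. The rows of $V$ come in opposite pairs, and the two members of a pair have the same $D_{ii}$. Thus $\one_d$ is orthogonal to $\ker G$, and $Gz=\one_d$ for some $z$.

Let $\hat\beta$ equal $1$ on the coordinates belonging to the blocks $\pm I$, and $0$ on those belonging to $\pm T$. Put $y=A(\hat\beta+\lambda_nz)$. Then $\frac1nA^\top(y-A\hat\beta)=\lambda_n\one_d$, so $\hat\beta$ solves the LASSO, and
\[
\Gaff=\{\beta(x):x\in\R^k\}\ \text{ with }\ \beta(x):=\hat\beta+D^{-1}Vx,\qquad\Gcon=\R^d_+ .
\]
If $\beta(x)\ge0$, then $Tx\ge0$ and $-Tx\ge0$, so $x=0$. Hence $\Gamma=\{\hat\beta\}$. By strict convexity of the loss in $A\beta$, all LASSO solutions have the same fit. They therefore share the subgradient $\one_d$ and lie in $\Gamma$. This proves (b).

\emph{The constants.} The affine residual of $\beta$ is $w=G(\beta-\hat\beta)$. Since $GD^{-2}G=G$, the point $\beta-D^{-2}w$ lies in $\Gaff$. Hence $H_p(\Gaff)\le1$, and so $H_p(\Gamma)\le\tau_p$.

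Write $\mu=\mu_T(1/p)\le1/2$. For every $x$,
\begin{equation}
\label{eq:distances}
\frac{N^{1/p}}{\sqrt2}\|x\|_p\le\|\beta(x)-\hat\beta\|_p\le3N^{1/p}\|x\|_p,\qquad
\dist_p(\beta(x),\Gcon)\ge\frac{N^{1/p}}{\sqrt2}\|Tx\|_p .
\end{equation}
If $\|x\|_\infty\le1$, only the blocks $\pm T$ can contain negative coordinates of $\beta(x)$. In that case $\dist_p(\beta(x),\Gcon)\le N^{1/p}\|Tx\|_p$. Choosing a small $x\neq0$ with $\|Tx\|_p=\mu\|x\|_p$ gives $H_p(\Gamma)\ge1/(\sqrt2\mu)$.

Conversely, let $\beta$ be within $\epsilon$ of both $\Gaff$ and $\Gcon$. Some $\beta(x)$ is within $\epsilon$ of $\beta$, and hence within $2\epsilon$ of $\Gcon$. By \eqref{eq:distances}, $\|\beta(x)-\hat\beta\|_p\le6\sqrt2\,\epsilon/\mu$. Therefore $\tau_p\le1+6\sqrt2/\mu\le9/\mu$. Theorem~\ref{thm:profiles}(b) now gives (c).
\end{proof}

In particular, the families in Corollary~\ref{cor:sets} can be taken to consist of LASSO systems. The next example shows that the three norms studied by \citet{cmy} can all miss a polynomial loss.

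\begin{example}[Good conditioning at $p=1,2,\infty$ but not at $p=4$]
Let
\[
h(\theta)=\frac1L\log\Bigl(1+\exp\bigl(L(|\theta-\tfrac14|-\tfrac18)\bigr)\Bigr).
\]
Then $0<h\le1$ and $|h'|\le\min(1,Lh)$ away from $\theta=1/4$, so $h$ is $L$-admissible. It is at least $1/8$ at $\theta=0,\frac12,1$, while $h(1/4)\le e^{-L/8}$. The corresponding LASSO systems satisfy
\[
\tau_1,\tau_2,\tau_\infty\le8C,\qquad\tau_4\ge\frac{e^{L/8}}C\ge\frac1C\Bigl(\frac d{4N}\Bigr)^{1/152}.
\]
The same bounds hold for $H_p(\Gamma)$.
\end{example}

\subsection{Nullspace Properties Do Not Bound the Interaction}

Take $N=4s$ in Theorem~\ref{thm:lasso}. By Gershgorin's theorem, $A/\sqrt n$ has restricted isometry constant $\delta_{2s}\le1/2$.A matrix with $\delta_{2s}<4/\sqrt{41}$ has the $\ell_2$-robust nullspace property of order $s$, with constants depending only on $\delta_{2s}$~\citep[Theorem~6.13]{foucart}. Every admissible profile therefore occurs under this property with universal constants.

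Now take $L=2$ and $h\equiv\epsilon$. Then $s$ is at least a fixed fraction of $d$, while $\tau_p\ge1/(C\epsilon)$ for every $p$. Since $\epsilon>0$ is arbitrary, no bound on $\tau_p$ that holds for all responses can depend only on $n$, $d$, $s$, and the nullspace constants. The solution $\hat\beta$ in these examples is not $s$-sparse, so they do not exclude bounds that also assume a sparse solution.

\section{Discussion}
\label{sec:discussion}

Hoffman constants in different $\ell_p$ norms satisfy a dimension-free inequality even when the system is degenerate. For two exponents, inequalities and redundant constraints cost nothing: triangular systems of equations are already extremal. For several exponents, degeneracy matters a great deal. Invertible systems have log-convex Hoffman constants, whereas LASSO systems on nonsparse active sets realize every admissible profile up to a universal factor.

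We close with three questions that these results leave open.
\begin{itemize}
\item \textbf{Restricted constants.} All our constants are taken over the whole space of unknowns of a fixed system. Lemma~\ref{lem:dual} has no direct counterpart for a general restricted domain, and we do not know which restricted constants satisfy a similar transfer inequality.

\item \textbf{Wide active sets.} In Theorem~\ref{thm:lasso}, $d/n$ is close to one when $N$ is large. Part (a) forces this, since $n\ge(\operatorname{tr}G)^2/\operatorname{tr}(G^2)\ge d/(1+6/N)$. Much wider incoherent designs have large row sums, and Bound~\ref{bound:lasso} says little about them. Their possible profiles remain to be described.

\item \textbf{Exact profiles.} Theorem~\ref{thm:transfer} is exact, while Theorem~\ref{thm:profiles} loses a constant factor and a power of the size. It would be useful to know the exact region of values at three or more exponents.
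\end{itemize}

\begin{thebibliography}{99}

\bibitem[Aldroubi et~al.(2008)]{aldroubi}
A.~Aldroubi, A.~Baskakov, and I.~Krishtal.
Slanted matrices, Banach frames, and sampling.
\emph{Journal of Functional Analysis}, 255:1667--1691, 2008.

\bibitem[Burke and Tseng(1996)]{burke}
J.~V. Burke and P.~Tseng.
A unified analysis of Hoffman's bound via Fenchel duality.
\emph{SIAM Journal on Optimization}, 6:265--282, 1996.

\bibitem[Chaudhry et~al.(2026)]{cmy}
F.~Chaudhry, A.~Monod, and K.~Yano.
Explicit bounds on Hoffman constants for sparse polyhedral regularizers.
arXiv:2610.15241, 2026.

\bibitem[Foucart and Rauhut(2013)]{foucart}
S.~Foucart and H.~Rauhut.
\emph{A Mathematical Introduction to Compressive Sensing}.
Birkh\"auser, 2013.

\bibitem[G\"uler et~al.(1995)]{guler}
O.~G\"uler, A.~J. Hoffman, and U.~G. Rothblum.
Approximations to solutions to systems of linear inequalities.
\emph{SIAM Journal on Matrix Analysis and Applications}, 16:688--696, 1995.

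\bibitem[Hoffman(1952)]{hoffman}
A.~J. Hoffman.
On approximate solutions of systems of linear inequalities.
\emph{Journal of Research of the National Bureau of Standards}, 49:263--265, 1952.

\bibitem[Kalton and Mitrea(1998)]{kalton}
N.~Kalton and M.~Mitrea.
Stability results on interpolation scales of quasi-Banach spaces and applications.
\emph{Transactions of the American Mathematical Society}, 350:3903--3922, 1998.

\bibitem[Matou\v{s}ek(1997)]{matousek}
J.~Matou\v{s}ek.
On embedding expanders into $\ell_p$ spaces.
\emph{Israel Journal of Mathematics}, 102:189--197, 1997.

\bibitem[Nikolski(1999)]{nikolski}
N.~Nikolski.
In search of the invisible spectrum.
\emph{Annales de l'Institut Fourier}, 49:1925--1998, 1999.

\bibitem[Pe\~na et~al.(2021)]{pena}
J.~Pe\~na, J.~C. Vera, and L.~F. Zuluaga.
New characterizations of Hoffman constants for systems of linear constraints.
\emph{Mathematical Programming}, 187:79--109, 2021.

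\bibitem[Shin and Sun(2009)]{shin}
C.~E. Shin and Q.~Sun.
Stability of localized operators.
\emph{Journal of Functional Analysis}, 256:2417--2439, 2009.

\bibitem[Shneiberg(1974)]{shneiberg}
I.~Ya. Shneiberg.
Spectral properties of linear operators in interpolation families of Banach spaces.
\emph{Matematicheskie Issledovaniya}, 9:214--229, 1974.

\bibitem[Tessera(2009)]{tessera}
R.~Tessera.
The inclusion of the Schur algebra in $B(\ell^2)$ is not inverse-closed.
arXiv:0910.3285, 2009.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:onesided}}
\label{app:onesided}

\begin{proof}
Put
\[
E(\theta)=h(\theta_0)e^{L(\theta-\theta_0)},\qquad t(\theta)=\frac1{\min(\theta,1-\theta)} .
\]
Admissibility gives $h\le E$ on $[\theta_0,1]$. On $[1/L,1-1/L]$ we have $2\le t(\theta)\le L$, and $t(1-1/L)=L$.

\medskip\noindent\emph{Case 1: $E(\theta)<t(\theta)/L$ throughout $[\theta_0,1-1/L]$.}
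Then $E(1-1/L)<1$, so $E(1)<e$. Let $J=\lceil e^L\rceil$, and let $Q$ be the scalar $h(\theta_0)J^{-\theta_0}$. For $\theta\ge\theta_0$,
\[
\mu_T(\theta)=h(\theta_0)J^{\theta-\theta_0}\ge E(\theta),
\]
with equality at $\theta_0$. Also $\|T\|_*=\mu_T(1)\le(1+e^{-L})E(1)<4$. This block has all the required properties.

\medskip\noindent\emph{Case 2: there is a first point $\theta_1\in[\theta_0,1-1/L]$ with $E(\theta_1)\ge t(\theta_1)/L$.}
Write $t=t(\theta_1)$, $E_1=E(\theta_1)$, and $\Delta=\theta_1-\theta_0$. If $\Delta>0$, then $E_1=t/L$ by continuity. If $\Delta=0$, then $E_1=h(\theta_0)$. In both cases $t/L\le E_1\le1$. Set
\[
R=\lfloor e^t\rfloor,\qquad K=\lceil6/E_1\rceil+1,\qquad
J=\begin{cases}1&\text{if }\theta_1\le1/2,\\ R&\text{if }\theta_1>1/2.\end{cases}
\]
Then $e^{t/2}\le R\le e^t$ and $K\le8/E_1\le8L/t$. Let $U$ be the layered matrix of Section~\ref{subsec:layers} with parameters $R$ and $K$. For $\eta\in[0,1]$, define
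\[
T_\eta=\one_J\otimes J^{-\theta_1}(I-\eta R^{\theta_1}U),\qquad\text{so that}\quad
\mu_{T_\eta}(\theta)=\frac{J^{\theta-\theta_1}}{\|(I-\eta R^{\theta_1}U)^{-1}\|_{1/\theta}} .
\]

\emph{Size and norms.} The size of $T_\eta$ is at most $JR^K\le e^{9L}$. Lemma~\ref{lem:layers} gives
\[
\|T_\eta\|_\infty\le J^{-\theta_1}(1+R^{\theta_1}),\qquad
\|T_\eta\|_1\le J^{1-\theta_1}(1+R^{\theta_1-1}).
\]
Since $R^{\min(\theta_1,1-\theta_1)}\le e$, both are at most $1+e<4$.

\emph{The value at $\theta_0$.} For $\eta=0$,
\[
\mu_{T_0}(\theta_0)=J^{-\Delta}\ge E_1e^{-L\Delta}=h(\theta_0).
\]
For $\eta=1$, use the lower bound of Lemma~\ref{lem:layers} with $\sigma=R^\Delta$. The weights $1-j/K$ sum to $(K+1)/2$, and the weighted mean of $j$ is $(K-1)/3$. By Jensen's inequality,
\[
\mu_{T_1}(\theta_0)\le\frac2{K+1}R^{-\Delta(K-1)/3}\le E_1e^{-L\Delta}=h(\theta_0).
\]
The second inequality uses $2/(K+1)\le E_1$ and, when $\Delta>0$, the estimate $(K-1)\log R\ge(6L/t)(t/2)=3L$. By continuity in $\eta$, some $T=T_\eta$ satisfies $\mu_T(\theta_0)=h(\theta_0)$.

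\emph{The interval $[\theta_1,1]$.} Let $u=t(\theta-\theta_1)\ge0$. Now $\sigma=\eta R^{\theta_1-\theta}\le e^{-u/2}$, so the upper bound of Lemma~\ref{lem:layers} gives
\begin{equation}
\label{eq:right}
\mu_T(\theta)\ge\max\bigl(1/K,\,1-e^{-u/2}\bigr)\ge\max\bigl(E_1/8,\,\min(u,1)/4\bigr).
\end{equation}
If $u\ge1/2$, then $\mu_T(\theta)\ge1/8\ge h(\theta)/8$. If $u<1/2$, every $\xi\in[\theta_1,\theta]$ has $\min(\xi,1-\xi)\ge1/(2t)$, and hence $\xi(1-\xi)\ge1/(4t)$. Thus $\rho(\theta,\theta_1)\le4u$, and
\[
h(\theta)\le h(\theta_1)+4u\le E_1+4u\le24\,\mu_T(\theta).
\]

\emph{The interval $[\theta_0,\theta_1]$.} By the Riesz--Thorin theorem, $\log\mu_T$ is concave, while $\log E$ is affine. We have $\mu_T(\theta_0)=E(\theta_0)$, and $\mu_T(\theta_1)\ge E(\theta_1)/8$ by \eqref{eq:right}. Hence $\mu_T\ge E/8\ge h/8$ on the whole interval.
\end{proof}

\end{document}
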